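# Local Motif Clustering in Size-Independent Time for Low-Rank and Structure-Rich Clusters

Claude

*Autonomous unpublished manuscript*

Local motif clustering algorithms avoid reading the whole graph, but they still pay for the size of the cluster. This article shows that they can pay for its *rank* instead, provided that the output is a membership oracle. First (*Model*), we define the rank of a cluster from an unfolding of the adjacency tensor of a $k$-node motif. Second (*Algorithm*), we propose *LORAC*. It is given indexed access to the tensor, a random seed from a cluster of rank at most $R$ and conductance at most $\phi\le c_0/k$, and the cluster's volume up to a factor of two. In time $\mathrm{poly}(kR/\phi)$, with probability $2/3$, it returns an oracle for a set of conductance $O(k\phi)$ whose volume is within a factor $\mathrm{poly}(kR/\phi)$ of the cluster's. The time depends on neither the size of the graph nor the size of the cluster. Third (*Generalization*), for every connected motif with at least three nodes, the same holds with $\kappa$ in place of $R$ if the cluster has a $1/\kappa$ fraction of the extremal number of motif instances for its edge volume. For cliques of fixed size, adjacency-list and pair queries suffice. Finally, for algorithms that query only vertices they have seen, we prove that polynomial dependence on the rank is necessary and that richness gives no such speedup for the single edge.

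Additional Key Words and Phrases: Local clustering algorithm, network motif, sublinear algorithm

## 1 INTRODUCTION

Triangles, loops and stars often identify a community better than edges do. Zhou et al. [24] asked for a local algorithm that preserves any motif the user specifies. Their proposal rests on a rank-one approximation of a high-order random walk, and it aims to return *structure-rich* clusters in *polylogarithmic* time. Their time bound is $O(t_{\max}2^{bk}\phi^{-2k}\log^{3k}m)$, where $2^b$ is a lower bound on the volume of the output. It is polylogarithmic only while the cluster is tiny, and neither rank nor richness enters it.

An algorithm that lists a cluster must pay for its size. Often, however, one only needs to test whether a given account belongs to a very large community. This raises three questions. First (*Q1. Model*), which parameter should replace the size? Second (*Q2. Algorithm*), can a cluster be found from one seed at a cost governed by that parameter alone? Third (*Q3. Generalization*), for which motifs does richness make a cluster cheap to find?

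We answer these questions with *LORAC* (LOw-RAnk Cut). Random clocks group the motif instances into cells. A cluster of low rank is nearly a union of a few cells, however many vertices it has. The algorithm explores the graph of cells by sampling, finds a sparse cut there, and turns it into a membership test for vertices.

Our contributions are as follows.

1. **Problem.** We define implicit local motif clustering and the rank of a cluster. The rank is at most the matrix rank of the cluster's block in an unfolding of the tensor. For the standard unfolding it is also at most the number of vertices of the cluster.
2. **Algorithm and Analysis.** With indexed access to the tensor, a random seed, and a factor-two estimate of the volume, *LORAC* finds conductance $O(k\phi)$ in time $\mathrm{poly}(kR/\phi)$ (Theorem 1 and Proposition 1). The degree of the polynomial does not depend on $k$. The output volume is at most $\mathrm{poly}(kR/\phi)$ times the target's. A variant reduces this factor to a constant, with polynomially many queries and time exponential in $\mathrm{poly}(kR/\phi)$.
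3. **Generalization and Application.** In the same setting, a $\kappa$-rich cluster of any connected motif with $k\ge3$ costs $\mathrm{poly}(k\kappa/\phi)$. For cliques, time $(k\kappa/\phi)^{O(k)}$ suffices with no tensor and no preprocessing (Theorem 2).
4. **Lower Bound.** Algorithms that query only vertices they have seen need $\widetilde\Omega(\sqrt R)$ queries. For the edge motif they need about the square root of the cluster size, even on $1$-rich clusters (Theorem 3).

Thus the edge is the only connected motif for which richness does not give size-independent clustering. Our constants and exponents are large, and we report no experiments. As in [19], the guarantee concerns the conductance and volume of the output. We do not claim that the output approximates the target set.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents and analyzes the algorithm. Section 5 treats rich clusters, Section 6 proves the lower bound, and Section 7 concludes.

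## 2 RELATED WORK

### 2.1 Local Clustering on Graphs and Motifs

Nibble [21] and PageRank-Nibble [2] find conductance $\widetilde O(\sqrt\phi)$ near a cluster of conductance $\phi$. Oveis Gharan and Trevisan [19] obtain $O(\sqrt{\phi/\epsilon})$ with the volume raised to the power $1+\epsilon$. Cui, Wei and Yang [7] recently accelerated the PageRank method. Stronger guarantees hold for internally well-connected clusters [18, 22, 25]. For motifs, Yin et al. [23] run PageRank on a precomputed motif adjacency matrix, and Liu et al. [15] give a local hypergraph diffusion. The rank-one approximation used in [24] comes from [5, 14]. All the local algorithms above list their output, so their cost grows with the cluster.

### 2.2 Sublinear Algorithms with Implicit Output

Goldreich, Goldwasser and Ron [11] give constant-query access to near-optimal cuts in dense graphs. Menand and Waingarten [17] obtain conductance $O(\sqrt\phi)+\epsilon$ in time $\mathrm{poly}(1/\epsilon)$, competing with cuts of volume at least $\epsilon n^2$. These are the closest earlier results. They sample from the whole graph, so the cluster must occupy a sizable part of a dense graph. Clustering oracles for sparse graphs [10] take about $\sqrt n$ time, in line with the lower bound of Goldreich and Ron [12], whose collision argument we adapt. Our richness parameter is the local analogue of the ratio that governs sublinear motif counting [4].

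Our cells are formed by min-wise hashing [6], which has been used to find dense subgraphs [9]. Its exponential-clock form is related to [13], and the contraction resembles star contraction [3]. The exploration step uses parametric cuts [8], local flows with a sink at every node [18], mass that multiplies as it spreads [22], and a trimmed target set [20].

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be a graph. A motif of order $k\ge2$ is specified by the support $\mathcal X\subseteq V^k$ of its adjacency tensor. The members of $\mathcal X$ have distinct entries and are called *instances*. Let $d(v)$ count the instances containing $v$. For $C\subseteq V$, let $\mathcal X[C]$ be the set of instances inside $C$, and let $\mathrm{cut}(C)$ count the instances that meet both $C$ and $V\setminus C$. Define
$$\mu(C)=\sum_{v\in C}d(v),\qquad \Phi(C)=\mathrm{cut}(C)/\mu(C).$$
At most $\mu(C)$ instances meet $C$, and $k|\mathcal X[C]|\le\mu(C)$. If the tensor is symmetric and $\mu(C)\le\mu(V)/2$, the high-order conductance of [24] equals $k\Phi(C)$.

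Fix a nonempty proper subset $J$ of $\{1,\dots,k\}$. We write an instance as $X=(y,z)$. Its *row* $y$ consists of the coordinates in $J$, and its *column* $z$ of the others. This unfolds the tensor into a matrix, and $J=\{1\}$ is the unfolding used in [24]. Let $d(y)$ and $d(z)$ count the instances with row $y$ and with column $z$, respectively.

Every vertex, row and column $o$ has a *list* of length $\ell(o)$. It contains each instance through $o$ exactly once, and any other entries are dummies, which are not instances. A query returns the length of a list, returns a specified entry, or tests whether a tuple is in $\mathcal X$. In the *indexed model* there are no dummies, so $\ell=d$. This is a sparse index of the tensor that [24] takes as input, and we do not charge for building it. Section 5 also builds lists directly from $G$. Queries, operations on vertex names and real numbers, and uniform and Poisson samples take unit time.

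**Problem 1.** *Implicit Structure-Preserving Local Graph Cut*

**Input:** (i) query access to the lists, (ii) a seed $v_0$, (iii) a conductance $\phi$ and a volume scale $W$.

**Output:** a *description* of a set $C'$ of small conductance. This is a string from which a deterministic procedure with query access decides whether any given vertex is in $C'$.

## 4 PROPOSED ALGORITHM

We first define the clusters that the algorithm can handle. We then construct the cells, explore the graph of cells, and convert a set of cells into a set of vertices.

### 4.1 Cluster Rank

*Definition 1 (Rank).* The rank of $C$ is
$$R(C)=\sum_{(y,z)\in\mathcal X[C]}\frac1{d(y)d(z)}.$$

Normalize the unfolding so that its nonzero entries are $(d(y)d(z))^{-1/2}$. This matrix has operator norm at most one, and $R(C)$ is the squared Frobenius norm of its block inside $C$. Hence $R(C)$ is at most the matrix rank of that block. For $J=\{1\}$ this gives $R(C)\le|C|$.

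*Definition 2 ($(K,\phi)$-Cluster).* A set $C$ with $\mu(C)>0$ is a $(K,\phi)$-cluster if $\Phi(C)\le\phi$ and there is a *core* $\mathcal G\subseteq\mathcal X[C]$, omitting at most $\phi\mu(C)$ members of $\mathcal X[C]$, such that:

- (i) $d(y)d(z)\ge\mu(C)/K$ for all $(y,z)\in\mathcal G$;
- (ii) the lists of the vertices, rows and columns occurring in $\mathcal G$ have total length at most $K\mu(C)$.

**Proposition 1.** *In the indexed model, a set $C$ with $\Phi(C)\le\phi$ is a $(K,\phi)$-cluster for every $K\ge\max\{3,R(C)/\phi\}$.*

*Proof.* An instance of $\mathcal X[C]$ that violates (i) contributes more than $K/\mu(C)$ to $R(C)$. So at most $\phi\mu(C)$ instances do, and we omit them. Each of the three kinds of lists has total length at most $\mu(C)$. □

For the rest of Section 4, $K$ is a positive integer and $k\phi\le c_0$ for a sufficiently small absolute constant $c_0$. We write "poly" for a quantity bounded by $(kK/\phi)^{O(1)}$, with an absolute exponent. The parameters are
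$$L=\lceil K/\phi\rceil,\quad N=100KL,\quad \sigma=8N,\quad \xi=\frac{\phi W}{8N^2},\quad \gamma=10^{-3},\quad \lambda=10^7k\phi .$$

### 4.2 Clocks and Cells

Let $\Omega$ be the set of columns of instances. Give each $z\in\Omega$ an independent exponential *clock* $\tau(z)$ of rate one. For a row $y$, let $\mathrm{first}(y)$ be the column with the smallest clock among those with $(y,z)\in\mathcal X$. It is uniform among these $d(y)$ columns. Its clock is exponential of rate $d(y)$ and is independent of which column it is.

*Definition 3 (Cell).* A row $y$ *fits* a column $a$ if
$$(y,a)\in\mathcal X,\qquad \ell(y)\tau(a)\le L,\qquad \ell(a)\le LW\tau(a).$$
The *cell* of $a$ consists of all instances whose row $y$ fits $a$ and has $\mathrm{first}(y)=a$.

Cells are disjoint, and some instances lie in no cell. We use three primitives.

**Finding a cell.** The clocks are generated lazily. A query on a row $y$ *reveals* $\mathrm{first}(y)$ and its clock if that clock is at most $L/\ell(y)$, and otherwise reports failure. The answer determines the cell of every instance with row $y$. The *history* is the sequence of queries and answers.

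Each answer fixes at most one clock and gives lower bounds on others. So, given the history, the unrevealed clocks are independent, and each is $h(z)$ plus a rate-one exponential. Here $h(z)$ is the largest lower bound recorded by a queried row $y'$ with $(y',z)\in\mathcal X$, or zero if there is none.

To answer a new query, draw $\mathrm{Poisson}(L)$ points, each with a uniform entry of the list of $y$ and a uniform time in $[0,L/\ell(y)]$. Keep a point if its entry is an instance $(y,z)$, the column $z$ is unrevealed, and its time exceeds $h(z)$. Add the revealed columns that form an instance with $y$ and have clocks at most $L/\ell(y)$. Report the earliest of these and record only the answer. Every entry receives a rate-one Poisson process, so the answer has the correct conditional law. The expected time is polynomial in $k$, $L$ and the length of the history.

**Sampling through a revealed column.** $\mathrm{Through}(a)$ chooses a uniform entry $(y,a)$ of the list of $a$ and a uniform real $u\in(0,L^2W/\ell(a)]$. If $y$ fits $a$ and $u\le\ell(y)$, it returns entry $\lceil u\rceil$ of the list of $y$, provided this entry is an instance. Fitting implies $\ell(y)\le L^2W/\ell(a)$. Hence each instance whose row fits $a$ is returned with probability exactly $1/(L^2W)$. In particular, there are at most $L^2W$ such instances.

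**Sampling at a vertex.** $\mathrm{At}(v)$ draws $L$ uniform entries from the list of $v$ and returns the first instance among them, if any. Conditioned on success, the result is uniform among the instances containing $v$. The success probability $\alpha(v)$ satisfies
$$d(v)(1-\alpha(v))\le d(v)e^{-Ld(v)/\ell(v)}\le\ell(v)/L.\tag{1}$$

### 4.3 The Graph of Cells

For $B\subseteq\Omega$, let $d_B(v)$ count the instances that contain $v$ and lie in a cell of $B$. Vertices with $d(v)=0$ are omitted from all sums. Put $\pi_B(v)=\alpha(v)d_B(v)/d(v)$, the probability that $\mathrm{At}(v)$ lands in a cell of $B$. Define
$$\mathrm{vol}(a)=\sum_vd_a(v),\qquad w(a,b)=\sum_v\frac{\alpha(v)d_a(v)d_b(v)}{d(v)},$$
$$\partial(B)=\mathrm{vol}(B)-w(B,B)=\sum_vd_B(v)\bigl(1-\pi_B(v)\bigr).$$
Functions on columns are extended to sets by summation. The weights $w$ are symmetric, $\sum_bw(a,b)\le\mathrm{vol}(a)$, and $\mathrm{vol}(a)$ is $k$ times the size of the cell. We also need the *firm volume*
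$$\mathrm{fv}(a)=k\sum_{(y,z)\text{ in the cell of }a}e^{-\tau(a)d(y)}.$$
It discounts instances that an unrevealed clock could easily take from the cell.

**Lemma 1 (Few cells suffice).** *Let $C$ be a $(K,\phi)$-cluster with core $\mathcal G$, let $\mu=\mu(C)$, and assume $W\ge\mu$. Let $A$ be the set of columns $z$ of $\mathcal G$ with $\tau(z)\le KL\,d(z)/\mu$. Call an instance stray if it is in a cell of $A$ but not inside $C$. Then*
$$\mathbb E|A|\le KL,\qquad \mathbb E\,\#\mathrm{stray}\le2\phi\mu,$$
$$\mathbb E\sum_{v\in C}d(v)(1-\pi_A(v))\le9k\phi\mu,\qquad \mathbb E\,\partial(A)\le11k\phi\mu .$$

*Proof.* The degrees of the rows of $\mathcal G$ sum to at most $\mu$, and so do the degrees of its columns. The latter gives the first bound.

A stray instance whose row is inside $C$ is cut by $C$. Any other stray instance has a row $y$ not inside $C$ with $\mathrm{first}(y)$ inside $C$. The expected number of these is at most $\sum_{y\not\subseteq C}\#\{z\subseteq C:(y,z)\in\mathcal X\}\le\mathrm{cut}(C)$. This gives the second bound.

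At most $2\phi\mu$ instances meet $C$ and lie outside $\mathcal G$. Take a row $y$ of $\mathcal G$ and let $z=\mathrm{first}(y)$. Suppose that $(y,z)\in\mathcal G$ and that $y$ fits $z$. Then $\tau(z)\le L/d(y)\le KL\,d(z)/\mu$, so all $d(y)$ instances of the row lie in a cell of $A$. We bound the expected number of instances affected by each way in which this can fail.

- The event $(y,z)\notin\mathcal G$ affects at most $2\phi\mu$, because $z$ is uniform.
- The event $\ell(y)\tau(z)>L$ affects at most $\sum_yd(y)e^{-Ld(y)/\ell(y)}\le\sum_y\ell(y)/L\le\phi\mu$.
- The event that $(y,z)\in\mathcal G$ and $\tau(z)<\ell(z)/(LW)$ affects at most $\sum_{(y,z)\in\mathcal G}d(y)\ell(z)/(LW)\le\mu\cdot K\mu/(LW)\le\phi\mu$.

Now add the instances that meet $C$ but whose row does not occur in $\mathcal G$. In expectation, at most $6\phi\mu$ instances meet $C$ and lie in no cell of $A$.

We have $d(v)(1-\pi_A(v))\le d(v)(1-\alpha(v))+d(v)-d_A(v)$. By (1), the first term sums to at most $\phi\mu$ over the vertices of $\mathcal G$. It sums to at most $2k\phi\mu$ over the other vertices of $C$. The sum of $d(v)-d_A(v)$ over $C$ has expectation at most $6k\phi\mu$. This proves the third bound. Vertices outside $C$ contribute at most $k\cdot\#\mathrm{stray}$ to $\partial(A)$, which proves the fourth. □

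**Inspecting a column.** To estimate these quantities at a revealed column $a$, repeat the following experiment. Run $\mathrm{Through}(a)$. If it returns an instance $X=(y,z)$ in the cell of $a$, do three things.

- Count one for $\mathrm{vol}(a)$.
- Draw $\mathrm{Poisson}(\tau(a)\ell(y))$ uniform entries from the list of $y$. If none is an instance, count one for $\mathrm{fv}(a)$.
- Choose a uniform $v\in X$. If $\mathrm{At}(v)$ returns an instance in the cell of some $b$, count one for $w(a,b)$.

Given the clocks, each count occurs with probability equal to its quantity divided by $kL^2W$. The variances of all the indicators sum to at most three. By Chebyshev's inequality, $\mathrm{poly}/\delta$ repetitions estimate all the quantities within $\xi/2$, except with probability $\delta$.

Divide the estimates by $\xi$. For vol, add $1/2$ and round up. For fv and $w$, subtract $1/2$, round down, and replace negative values by zero. The resulting integers form a *table*. The table is *accurate at $a$* if, for every $b$,
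$$0\le\widehat{\mathrm{vol}}(a)-\frac{\mathrm{vol}(a)}\xi\le2,\qquad 0\le\frac{\mathrm{fv}(a)}\xi-\widehat{\mathrm{fv}}(a)\le2,\qquad 0\le\frac{w(a,b)}\xi-\hat w(a,b)\le2.\tag{2}$$
Thus an inspection is accurate with probability at least $1-\delta$. Each column is inspected at most once. Whether or not the result is accurate, $\sum_b\hat w(a,b)\le\widehat{\mathrm{vol}}(a)\le kL^2W/\xi+2$, and every $b$ with $\hat w(a,b)>0$ has been revealed.

Define $e(a)=\sigma+\widehat{\mathrm{vol}}(a)-\sum_b\hat w(a,b)\ge\sigma$, and put
$$f(B)=\hat w(B,\Omega\setminus B)+e(B)=\widehat{\mathrm{vol}}(B)-\hat w(B,B)+\sigma|B|,\qquad r(B)=\widehat{\mathrm{fv}}(B)-\gamma\,\widehat{\mathrm{vol}}(B).$$
The function $f$ is an integer-valued directed cut function, so it is submodular. Also $f(\{a\})\le D:=\sigma+kL^2W/\xi+2$, and $D$ is poly. If the table is accurate on a nonempty set $Y$ with $f(Y)<3\lambda r(Y)$, then (2) gives
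$$\partial(Y)+\xi\le3\lambda\bigl(\mathrm{fv}(Y)-\gamma\,\mathrm{vol}(Y)\bigr).\tag{3}$$

### 4.4 Exploring the Graph of Cells

The procedure $\mathrm{Explore}(a_0)$ maintains a vector $x$ of tokens on $\Omega$, starting with one token at $a_0$. In round $t=1,\dots,t_0$, where $t_0=\lceil(100ND)^{32}\rceil$, it does the following.

- For each $j\ge0$, compute the largest maximizer $M_j$ of $2^jx(M)-f(M)$ over $M\subseteq\Omega$.
- Add at most one token, choosing column $b$ with probability
$$\frac1{2t}\sum_{j\ge0\,:\,b\notin M_j}2^{-j}\,\hat w(M_j,b).$$

**Lemma 2 (Exploration).** *The procedure is well defined. It takes poly time apart from inspections, and it inspects at most $S$ columns, where $S$ is poly and does not depend on $\delta$.*

*Suppose further that the table is accurate everywhere and $|A|\le N$. Let $T$ minimize $f-\lambda r$ over the subsets of $A$, and let $a_0\in T$. Then, with probability at least $0.99$, the inspected columns include a nonempty set $B\subseteq T$ with $f(B)\le2\lambda r(B)$.*

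*Proof.* **Nesting.** The objective is supermodular, so it has a largest maximizer. Since $x\ge0$, adding $M_j$ to $M_{j+1}$ increases the $(j+1)$st objective by at least the difference of the $j$th objective between $M_j$ and $M_j\cap M_{j+1}$. This difference is nonnegative, so $M_j\subseteq M_{j+1}$.

In round $t$ we have $x(\Omega)\le t$ and $f(\operatorname{supp}x)\le tD$. Once $2^j>tD$, the set $M_j$ therefore contains every token and no longer changes with $j$.

Put $M_{-1}=\emptyset$. Optimality gives $x(M_j)-x(M_{j-1})\ge2^{-j}(f(M_j)-f(M_{j-1}))$. Summing over $j$ yields $\sum_j2^{-j}f(M_j)\le2x(\Omega)\le2t$. So the token probabilities sum to at most one.

**Local computation.** Consider the network with source arcs of capacity $2^jx(a)$, internal arcs $\hat w(a,b)$, and sink arcs $e(a)$. The set $M_j$ consists of the columns that cannot reach the sink in the residual network of a maximum flow.

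Augment one unit at a time, ending each search at the first column whose sink arc is unsaturated. An uninspected column is always such a column, and we inspect it when it first receives flow. Only values $2^j\le2tD$ are needed, so each flow uses at most $2t^2D$ augmentations and inspections. Every column of $M_j$ has a saturated sink arc and has therefore been inspected. Reachability can be decided from the inspected columns, since all other columns reach the sink directly. This proves the first claim.

**The number of tokens in $T$ is bounded.** We claim that $x(M)\le f(M)$ for all $M$ at all times. This holds initially. While it holds, $M_0$ contains every set at which equality occurs. A new token is placed outside $M_0$, so integrality preserves the claim. In particular, $x(T)\le f(T)\le ND$.

**Sets in $T$ send weight into $T$.** For $B\subseteq T$, minimality of $T$ gives
$$\hat w(B,\Omega\setminus T)+e(B)-\hat w(T\setminus B,B)=f(T)-f(T\setminus B)\le\lambda r(B).$$
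By (2) and the symmetry of $w$, we have $\hat w(T\setminus B,B)\le\hat w(B,T\setminus B)+2N|B|$. Also $2N|B|\le f(B)/4$. Hence $f(B)\le2\hat w(B,T\setminus B)+f(B)/4+\lambda r(B)$, and so
$$f(B)>2\lambda r(B)\quad\Longrightarrow\quad\hat w(B,T\setminus B)\ge f(B)/8.\tag{4}$$

**Growth.** Let $B_j=M_j\cap T$. Compare $M_j$ with $M_j\cup B_{j+1}$ and use submodularity:
$$x(B_{j+1})-x(B_j)\le2^{-j}\bigl(f(M_j\cup B_{j+1})-f(M_j)\bigr)\le2^{-j}\bigl(f(B_{j+1})-f(B_j)\bigr).$$
Sum over $j\ge0$ and use $x(B_0)\le f(B_0)$. This gives $x(T)\le\sum_{j\ge1}2^{-j}f(B_j)$.

Call a round successful if some nonempty $B_j$ has $f(B_j)\le2\lambda r(B_j)$. The set $T\setminus B_j$ is disjoint from $M_j$. So in an unsuccessful round, (4) shows that a token enters $T$ with probability at least $x(T)/(16t)$. The expectation of $1/x(T)$ then shrinks by a factor of at most $1-1/(32t)$.

Initially $x(T)=1$, and always $x(T)\le ND$. The probability that all rounds are unsuccessful is therefore at most
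$$ND\prod_{t\le t_0}\Bigl(1-\frac1{32t}\Bigr)\le ND\,t_0^{-1/32}\le0.01.\qquad\square$$

### 4.5 From Cells to Vertices

A set $Y$ of cells is not yet a description, because its instances depend on unrevealed clocks. We therefore freeze the history. Let $\mathcal F$ consist of that history, the seed, and all coins used so far, except the discarded internal coins of the clock simulation.

The test $\mathrm{Probe}(v)$ runs $\mathrm{At}(v)$ and simulates a cell query on the result, without recording the answer. It accepts if the cell belongs to $Y$. Its random string consists of uniform reals and a $\mathrm{Poisson}(L)$ count, so the same string can be used for every $v$.

Put $Q=\lceil kSL^2W/\xi\rceil$. Draw $Q^2$ independent strings and a uniform threshold $\theta\in[\gamma/8,\gamma/4]$. Let $\hat g(v)$ be the fraction of the strings on which $\mathrm{Probe}(v)$ accepts, and define
$$C'=\{v:\hat g(v)\ge\theta\}.\tag{5}$$

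**Lemma 3 (Rounding).** *Let $Y$ be a set of at most $S$ revealed columns, determined by $\mathcal F$. Suppose that, given $\mathcal F$, inequality (3) fails with probability at most $1/(6Q)$. Put $\bar v=\mathbb E[\mathrm{vol}(Y)\mid\mathcal F]$. Then $\xi\le\bar v\le Q\xi$. Moreover, with probability at least $0.98$,*
$$\Phi(C')=O(\lambda)\qquad\text{and}\qquad\gamma\bar v/4\le\mu(C')\le16\bar v/\gamma .$$

*Proof.* All probabilities are conditional on $\mathcal F$. Let $p(X)$ be the probability that $X$ lies in a cell of $Y$, so that $\bar v=k\sum_Xp(X)$. Let $U$ be the set of instances whose row fits some column of $Y$. Then $p$ vanishes outside $U$, and $\mathrm{vol}(Y)\le k|U|\le Q\xi$.

Suppose that $X$, with row $y$, lies in the cell of $a\in Y$. Then $a$ is the earliest revealed column forming an instance with $y$. So $p(X)$ is the probability that no unrevealed such column precedes $a$, which is at least $e^{-\tau(a)d(y)}$. It follows that $\mathbb E\,\mathrm{fv}(Y)\le k\sum_Xp(X)^2$.

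Inequality (3) is never violated by more than $3Q\xi$. Writing $\bar\partial=\mathbb E\,\partial(Y)$ and taking expectations gives
$$\bar\partial+\xi/2\le3\lambda\Bigl(k\sum_Xp(X)^2-\gamma\bar v\Bigr)\le3\lambda\bar v.\tag{6}$$
Thus $\bar v\ge\xi$ and $k\sum_Xp(X)^2\ge\gamma\bar v$. Let $P=\{X:p(X)\ge\gamma/2\}$. Since $k\sum_Xp(X)^2\le k|P|+\gamma\bar v/2$, we get $k|P|\ge\gamma\bar v/2$.

For fixed clocks, let $b(X)$ indicate that $X$ lies in a cell of $Y$. Abbreviate $\pi=\pi_Y(v)$. Since $(d(v)-d_Y(v))\pi=d_Y(v)(\alpha(v)-\pi)$,
$$\sum_{X\ni v}|\pi-b(X)|=d_Y(v)(1-\pi)+(d(v)-d_Y(v))\pi\le2d_Y(v)(1-\pi).$$
The acceptance probability of $\mathrm{Probe}(v)$ is $g(v)=\mathbb E\,\pi_Y(v)$. Jensen's inequality therefore gives $\sum_X\sum_{v\in X}|g(v)-p(X)|\le2\bar\partial$.

Define $\mathrm{Err}=\sum_X\sum_{v\in X}|\hat g(v)-p(X)|$. For $X\notin U$, a term has expectation exactly $g(v)=|g(v)-p(X)|$. For $X\in U$, its expectation is at most $|g(v)-p(X)|+1/Q$. By (6),
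$$\mathbb E\,\mathrm{Err}\le2\bar\partial+\xi\le6\lambda\bar v.$$
So $\mathrm{Err}\le600\lambda\bar v$ with probability at least $0.99$. Fix such strings. For every $\theta$, since $\lambda$ is small,
$$\mu(C')\ge k|P|-\frac4\gamma\mathrm{Err}\ge\frac{\gamma\bar v}4,\qquad \mu(C')\le\frac8\gamma\sum_vd(v)\hat g(v)\le\frac8\gamma(\bar v+\mathrm{Err})\le\frac{16\bar v}\gamma.$$
An instance is cut only if $\theta$ lies between the smallest and largest values of $\hat g$ on it. This has probability at most $(8/\gamma)\sum_{v\in X}|\hat g(v)-p(X)|$. Hence $\mathrm{cut}(C')\le800\,\mathrm{Err}/\gamma$ with probability at least $0.99$, and then $\Phi(C')=O(\lambda/\gamma^2)=O(\lambda)$. □

### 4.6 Low-Rank Structure-Preserving Graph Cut

**ALGORITHM 1:** Low-Rank Cut (*LORAC*)

**Input:** lists, seed $v_0$, parameters $K,\phi,W$. **Output:** a description of $C'$.

1. Run $\mathrm{At}(v_0)$ and let $a_0$ be the column whose cell contains the result. Fail if there is none.
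2. Run $\mathrm{Explore}(a_0)$ with $\delta=1/(600QS)$. Let $I$ be the set of inspected columns.
3. Minimize $f(Y)-3\lambda r(Y)$ over $Y\subseteq I$ by a minimum cut computation. Fail unless the minimum is negative.
4. Return the history, $Y$, the $Q^2$ strings and $\theta$. These define $C'$ by (5).

The *exhaustive variant* replaces Step 3 by a search over all $Y\subseteq I$ with $\xi\,\widehat{\mathrm{vol}}(Y)\le3W$.

Every step takes expected poly time, and a membership test takes time polynomial in the length of the description. We abort a run that exceeds 100 times its expected cost bound, not counting the exhaustive search. This happens with probability at most $0.01$.

**Theorem 1 (Effectiveness and Efficiency of LORAC).** *Let $C$ be a $(K,\phi)$-cluster with $k\phi\le c_0$, and let $\mu(C)\le W\le2\mu(C)$. Draw $v_0\in C$ with probability $d(v_0)/\mu(C)$. Then LORAC runs in time $(kK/\phi)^{O(1)}$. With probability at least $2/3$ it describes a set $C'$ with*
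$$\Phi(C')=O(k\phi),\qquad (kK/\phi)^{-O(1)}\le\frac{\mu(C')}{\mu(C)}\le(kK/\phi)^{O(1)}.$$
*Each membership test takes time $(kK/\phi)^{O(1)}$. The exhaustive variant also achieves $\mu(C')=O(\mu(C))$. It has the same query and membership bounds and runs in time $\exp((kK/\phi)^{O(1)})$. All implied constants are absolute.*

*Proof.* Write $\mu=\mu(C)$. Imagine that every column is inspected in advance with its own coins. Replace each inaccurate result by rounded true values, and call the outcome the *ideal table*.

The real run agrees with the run on the ideal table unless the event $\mathcal E$ occurs that some column it inspects is inaccurate. Each inspection uses fresh coins, so $\Pr[\mathcal E]\le S\delta=1/(600Q)$. We first analyze the ideal run.

Take $A$ from Lemma 1 and $T$ as in Lemma 2. With probability at least $0.99$ we have $|A|\le N$. In that case (2) gives
$$\xi f(A)\le\partial(A)+\xi(2N+2N^2+\sigma N)\le\partial(A)+2\phi W.$$
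Put $Z=A\setminus T$. Comparing $T$ with $A$ gives $r(Z)\le f(A)/\lambda$. By (2) and $4\xi N\le\phi W$,
$$\mathrm{fv}(Z)-\gamma\,\mathrm{vol}(Z)\le\phi W+(\partial(A)+2\phi W)/\lambda.\tag{7}$$

Call an instance with row $y$ *weak* if $e^{-\tau(\mathrm{first}(y))d(y)}<2\gamma$. This quantity is uniform on $[0,1]$, so each instance is weak with probability $2\gamma$. Let $\omega$ be $k$ times the number of weak instances in cells of $A$. Each of them is inside $C$ or stray, so $\mathbb E\,\omega\le2\gamma\mu+2k\phi\mu$. Also $\mathrm{fv}(Z)\ge2\gamma(\mathrm{vol}(Z)-\omega)$. Substituting in (7) and using Lemma 1,
$$\frac{\mathbb E\bigl[\mathrm{vol}(Z)\,\mathbf 1_{|A|\le N}\bigr]}{\mu}\le4\gamma+4k\phi+\frac{2\phi}\gamma+\frac{13k\phi}{\lambda\gamma}\le0.01.$$

Given the clocks and the table, Step 1 selects a column $a$ with probability at most $\mathrm{vol}(a)/\mu$. By Lemma 1, it fails to select a column of $A$ with probability at most $9k\phi$. Therefore $|A|\le N$ and $a_0\in T$ hold with probability at least $0.97$.

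Lemma 2 then gives, with probability at least $0.99$, a nonempty $B\subseteq I\cap A$ with $0<f(B)\le2\lambda r(B)$. So Step 3 succeeds. The set $B$ is also eligible in the exhaustive variant, except with probability $2k\phi$, because
$$\xi\,\widehat{\mathrm{vol}}(B)\le\mu+k\cdot\#\mathrm{stray}+\phi W\le3W$$
whenever $k\cdot\#\mathrm{stray}\le\mu$.

Now return to the real run. Outside $\mathcal E$, any set $Y$ accepted in Step 3 satisfies (3). By Markov's inequality, $\Pr[\mathcal E\mid\mathcal F]\le1/(6Q)$ with probability at least $0.99$. Lemma 3 then gives the conductance and volume bounds, since $W/\xi$ and $Q$ are poly. In the exhaustive variant, $\mathrm{vol}(Y)\le3W$ outside $\mathcal E$, so $\bar v\le3W+\xi$ and $\mu(C')=O(W)$. The failure probabilities, including that of aborting, sum to less than $1/3$. □

**Remark 1.** The ratio $\Phi(C')$ is the usual two-sided conductance when $\mu(C')\le\mu(V)/2$. For the exhaustive variant this holds as soon as $\mu(C)$ is at most a small constant fraction of $\mu(V)$.

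**Remark 2.** By Proposition 1, in the indexed model the time is $\mathrm{poly}(kR/\phi)$ for any given bound $R\ge\max\{1,R(C)\}$. With $J=\{1\}$ one may always take $R=|C|$. So the theorem applies to every cluster with $k\phi\le c_0$, and its cost falls with the rank.

## 5 GENERALIZATIONS AND APPLICATIONS

Let $H$ be a connected graph on $\{1,\dots,k\}$. In this section, $\mathcal X$ is any set of tuples of distinct vertices that map the edges of $H$ to edges of $G$. The user may impose further conditions. This covers induced motifs, edge directions, signs, and the vertex types of multi-partite networks. When we access $G$ directly, we use degree, neighbor and pair queries, and we assume that the pairs and labels within a tuple decide whether it is in $\mathcal X$.

### 5.1 Structure-Rich Clusters

Let $m_C=\sum_{v\in C}\deg(v)$ be the edge volume of $C$, and let $\rho$ be the fractional edge cover number of $H$. We use the following decomposition [4]. The vertices of $H$ can be partitioned into pieces, each spanned by an odd cycle or a star in $H$, whose weights sum to $\rho$. A cycle of length $j$ has weight $j/2$, and a star with $j\ge1$ edges has weight $j$.

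The star has at most $\sum_{v\in C}\deg(v)^j\le m_C^j$ homomorphisms into $G[C]$. If $\mathbf A$ is the adjacency matrix of $G[C]$, then
$$\operatorname{tr}\mathbf A^j\le(\operatorname{tr}\mathbf A^2)^{j/2}\le m_C^{j/2}\qquad(j\ge2),\tag{8}$$
which bounds the homomorphisms of a cycle. Hence $|\mathcal X[C]|\le m_C^\rho$. For fixed $H$, this is the extremal order of magnitude [1].

*Definition 4 (Richness).* A set $C$ with $m_C>0$ is *$\kappa$-rich* if $|\mathcal X[C]|\ge m_C^\rho/\kappa$.

For example, a complete bipartite component with both sides of size at least two is $8$-rich for the four-node loop, however large or unbalanced it is.

**Theorem 2 (Rich Clusters).** *Let $k\ge3$, and let $C$ be $\kappa$-rich with $\Phi(C)\le\phi\le1$.*

- *(a) In the indexed model, for a choice of $J$ depending only on $H$, the set $C$ is a $(K,\phi)$-cluster with $K=\lceil27\kappa^2/\phi^3\rceil$.*
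- *(b) If $H$ is a clique, there are lists, simulated by direct queries to $G$, for which $C$ is a $(K,\phi)$-cluster with $K=(k\kappa/\phi)^{O(k)}$.*

*Under the remaining hypotheses of Theorem 1, its conclusions therefore hold in time $\mathrm{poly}(k\kappa/\phi)$ in case (a) and $(k\kappa/\phi)^{O(k)}$ in case (b).*

*Proof.* Write $m=m_C$ and $\mu=\mu(C)\ge m^\rho/\kappa$. We begin with a trimming step.

Suppose $\mathcal G_0\subseteq\mathcal X[C]$ omits at most $\phi\mu/3$ instances and has $n_1$ rows and $n_2$ columns, with $n_1n_2\le\beta\mu$. Delete the instances with $d(y)<\phi\mu/(3n_1)$ or $d(z)<\phi\mu/(3n_2)$. This removes at most $2\phi\mu/3$ more. Every remaining instance satisfies
$$d(y)d(z)\ge\phi^2\mu/(9\beta).\tag{9}$$

(a) Put $\eta=\phi/(3\kappa)$. We find $\mathcal G_0$ that omits at most $\eta m^\rho$ instances and has $n_1n_2\le m^\rho/\eta$. There are three cases.

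*The decomposition has at least two pieces.* Let $J$ be one piece, of weight $\rho_1$, and omit nothing. Then $n_1\le m^{\rho_1}$ and $n_2\le m^{\rho-\rho_1}$.

*It is one star, with $\rho=k-1\ge2$.* Let $J$ be the center. Omit the instances whose center has degree at most $\eta m$. There are at most $\eta m\sum_{v\in C}\deg(v)^{\rho-1}\le\eta m^\rho$ of them. Then $n_1\le1/\eta$ and $n_2\le m^\rho$.

*It is one odd cycle $1,2,\dots,k$, with $\rho=k/2$.* Let $J=\{1\}$, and omit the instances with $\deg(X_1)\le\eta\sqrt m$. Such an instance is determined by the edge $(X_1,X_2)$, the neighbor $X_k$ of $X_1$, and $(k-3)/2$ further edges. So at most $\eta m^{k/2}$ are omitted. Now $n_1\le\sqrt m/\eta$. A column is determined by $(k-1)/2$ edges, so $n_2\le m^{(k-1)/2}$.

In each case (9) applies with $\beta=3\kappa^2/\phi$. This is condition (i) of Definition 2. Condition (ii) holds because $K\ge3$.

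(b) Take $J=\{1\}$. The list of a row $y$ pairs it with all $(k-1)$-tuples of its neighbors. The list of a column pairs it with all neighbors of its first entry. The list of a vertex $v$ has $v$ in one position and neighbors of $v$ in the others. Each list query or instance test takes $O(k^2)$ queries to $G$.

Put $\eta=\phi/(6k\kappa)$ and $n_0=\sqrt m/\eta$. Omit the instances that contain a vertex of degree outside $[\eta\sqrt m,n_0]$. Low degrees account for at most $km(\eta\sqrt m)^{k-2}\le k\eta m^{k/2}$ instances. At most $\eta\sqrt m$ vertices of $C$ have degree above $n_0$. By (8), $C$ has at most $m^{(k-1)/2}$ ordered $(k-1)$-cliques. So high degrees also account for at most $k\eta m^{k/2}$ instances, and the total omitted is at most $\phi\mu/3$.

The remaining instances use at most $n_0$ vertices, each of degree at most $n_0$. Hence $n_1n_2\le n_0^k\le\kappa\eta^{-k}\mu$, and the lists have total length at most $(k+2)n_0^k$. Now apply (9). □

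### 5.2 Other Motifs without the Tensor

A degree bound lets us dispense with the index for every connected motif.

**Proposition 2.** *Let $k\ge2$, and suppose $G$ has a known maximum degree $\Delta$. If $\Phi(C)\le\phi\le1$ and $|\mathcal X[C]|\ge\max\{|C|,\Delta\}^k/\kappa$, then $C$ is an $(O(k\kappa/\phi^2),\phi)$-cluster for lists simulated by direct queries to $G$.*

*Proof.* Take $J=\{1\}$ and a spanning tree of $H$. Build each list by filling the missing positions along the tree, choosing a neighbor number in $\{1,\dots,\Delta\}$ for each. Invalid choices are dummies. For a vertex, do this for each of its $k$ possible positions.

The lists of a vertex, a row and a column have lengths $k\Delta^{k-1}$, $\Delta^{k-1}$ and $\Delta$. Their total length inside $C$ is at most $(k+2)\kappa\mu(C)$. Apply (9) to $\mathcal G_0=\mathcal X[C]$ with $\beta=\kappa$. □

## 6 LOWER BOUND

Call an algorithm *seeded* if its queries involve only vertices it has already seen. These are the seed, the vertex being tested, and the vertices returned by earlier queries. *LORAC* is seeded.

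**Theorem 3 (Necessity of Rank and of High Order).** *Fix a connected $H$ with $k\ge2$, and let $\mathcal X$ be the set of all its embeddings. There is $\phi_0>0$ such that the following holds for infinitely many $s$ and all $t\ge2$. There is a distribution on bounded-degree graphs with $t$ isomorphic components, each with $s$ vertices, conductance zero and rank $O(s)$.*

*Suppose that, on this distribution, a seeded algorithm in the indexed model describes with probability at least $2/3$ a set $C'$ with $\Phi(C')\le\phi_0$ and $0<\mu(C')\le\mu(V)/2$. Suppose it uses at most $q$ queries for the description and for each membership test. Then $q=\Omega(\sqrt{s/\log t})$. If $H$ is an edge, every component is $1$-rich.*

*Proof.* Take a bounded-degree Cayley expander on $s$ vertices [16], and join every two vertices at distance less than $k$. Let $G$ consist of $t$ copies of this graph. Order the lists in a translation-invariant way. Give the vertices independent random names, long enough to be distinct with probability $0.99$. Each copy has $O(s)$ instances and hence rank $O(s)$. For the edge motif, $|\mathcal X[C]|=m_C$.

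Let $a_i$ be the fraction of copy $i$ that lies in $C'$. Every edge of the expander lies in a $k$-clique of $G$, and hence in an instance. Expansion gives $\mathrm{cut}(C')=\Omega(s\sum_i\min\{a_i,1-a_i\})$. The motif degree is the same constant at every vertex. For small $\phi_0$, a valid output therefore has some $a_i\ge0.9$ and some $a_{i'}\le0.5$.

Fix the algorithm's coins. An *imaginary test* runs the membership procedure at the identity of an additional copy with fresh names. Let $\beta$ be its acceptance probability, given all names in $G$. Fix a copy $i$. Perform $u=\Theta(\log t)$ pairs of tests, each consisting of an imaginary test and a real test at an independent uniform vertex of copy $i$.

Condition on the construction of the description and on the earlier pairs, which have seen $O(uq)$ vertices of $G$. The next imaginary test sees a set $P$ of $O(q)$ elements of the additional copy, and $O(q)$ vertices of $G$. Every answer depends only on constant-radius neighborhoods of the queried vertices.

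A uniformly random translate of $P$ in copy $i$ avoids the corresponding neighborhoods of all vertices seen in $G$, except with probability $\epsilon=O(uq^2/s)$. When it does, giving the translate the names of $P$ produces a real test with the same transcript. So the conditional acceptance probabilities of the two tests differ by at most $\epsilon$.

By Azuma's inequality, the two acceptance frequencies differ by at most $\epsilon+0.05$, except with probability $e^{-\Omega(u)}$. By Hoeffding's inequality, they are within $0.05$ of $a_i$ and of $\beta$, respectively, with the same kind of failure bound. Choose the constant in $u$ large and take a union bound over the copies. With probability $0.99$, we get $|a_i-\beta|\le\epsilon+0.15$ for all $i$. If $\epsilon\le0.04$, this excludes a valid output. Hence $uq^2=\Omega(s)$. □

Take $t$ to be any fixed power of $s$. The bound is then $\Omega(\sqrt{s/\log s})$, even when the output volume may exceed the target's by a polynomial factor. So the dependence on rank in Remark 2 cannot be made subpolynomial, and the guarantee of Theorem 2 cannot hold for the edge.

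## 7 CONCLUSION

With indexed access to the tensor, a random seed and a volume estimate, implicit local motif clustering can be done in time polynomial in the rank of the target, the motif order and the inverse conductance. The conductance loss is $O(k)$, and the volume loss is polynomial in the same parameters. For connected motifs with at least three nodes, richness can replace rank, and for cliques no tensor is needed. In this sense structure-rich clusters do admit polylogarithmic-time local clustering, as Zhou et al. envisaged, whenever $k$, $\kappa$ and $1/\phi$ are polylogarithmic. It remains open to find the optimal exponent of the rank and to guarantee a large overlap with the target at the same cost.
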